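# A short proof of the Wermuth–Lauritzen theorem for positive contingency tables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A list of variable pairs defines both a graphical and a recursive model for a contingency table. For positive cell probabilities and variables with at least two levels, Wermuth & Lauritzen (1983) showed that these models coincide if and only if the list is reducible. We give a shorter, self-contained proof. For a reducible list, a pair at which either model first fails has the same cross-product ratios in the joint and in the relevant marginal table, so that both models fail there. This settles the two inclusions at once. For any other list, one explicit table separates the two models. It also shows that the recursive model is then not a hierarchical log linear model.

*Some key words:* Collapsibility; Conditional independence; Cross-product ratio; Decomposable model; Graphical model; Markov equivalence; Recursive model; Reducible zero-pattern.

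## 1. INTRODUCTION

Models for contingency tables are often specified by naming the pairs of variables that are to be conditionally independent. In the graphical models of Darroch, Lauritzen & Speed (1980) one conditions on all remaining variables. In the recursive models of Wermuth & Lauritzen (1983) the variables are ordered, and one conditions only on the other possible influences on a response. The first kind of model gives a reduction of the data to marginal tables and the second a sequence of regressions, so it is useful to know when the two agree.

Number the variables $1,\ldots,t$. For $i<j$, zero partial association and zero partial dependence are, in the notation of Dawid (1979), the restrictions

$$\mathrm{ZPA}(i,j):\quad i \perp\!\!\!\perp j \mid \{1,\ldots,t\}\setminus\{i,j\},$$

$$\mathrm{ZPD}(i,j):\quad i \perp\!\!\!\perp j \mid \{i+1,\ldots,t\}\setminus\{j\}.$$

Let $I$ be a list of pairs $(i,j)$ with $i<j$. Its *graphical model* consists of the positive probability tables satisfying ZPA for every pair in $I$. Its *recursive model* consists of those satisfying ZPD for every pair in $I$. The list is *reducible* if, whenever $(i,j)\in I$ and $h<i$, at least one of $(h,i)$ and $(h,j)$ is in $I$. The main theorem of Wermuth & Lauritzen (1983), their Proposition 5, states that the two models agree exactly when $I$ is reducible. They proved sufficiency by induction on the number of variables, with a separate argument for each inclusion.

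The analogue for normal distributions is due to Wermuth (1980), and a formulation in terms of graphs to Kiiveri, Speed & Carlin (1984). The result is now usually placed within the theory of Markov equivalence (Frydenberg, 1990; Verma & Pearl, 1990). Versions appear in Lauritzen (1996, Ch. 3), Sadeghi (2011, Corollary 8) and Lauritzen & Zwiernik (2026, Proposition 6.1). These concern factorization or separation in graphs. To recover the theorem from them, one needs further results linking those notions to pairwise restrictions (Pearl & Paz, 1987; Lauritzen *et al.*, 1990).

Our aim is a proof from the definitions which treats both inclusions together. We fix one table and examine only the first pair at which a restriction of either kind fails. In §2 we illustrate the idea with three variables, and in §3 we derive the one identity needed. In §4 we state the theorem and compare the proof with earlier work, and §5 contains an example. The proof itself consists of §3 and the first part of the Appendix, and depends on no cited result.

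## 2. THREE VARIABLES

With three variables, ZPA and ZPD differ only for the pair $(2,3)$. Since

$$p(1,2,3)=p(1\mid 2,3)\,p(2,3),$$

each cross-product ratio of this pair in the joint table is the marginal ratio multiplied by the corresponding ratio of $p(1\mid 2,3)$. If the restriction on $(1,2)$ or on $(1,3)$ holds, this multiplier is one, and $\mathrm{ZPA}(2,3)$ and $\mathrm{ZPD}(2,3)$ hold or fail together. Without such a restriction the multiplier can differ from one, as in Table 1.

Table 1. *Probabilities, multiplied by* 16, *satisfying* $\mathrm{ZPD}(2,3)$ *but not* $\mathrm{ZPA}(2,3)$

| Levels of variables 2, 3 | 1, 1 | 1, 2 | 2, 1 | 2, 2 | Cross-product ratio |
|---|---|---|---|---|---|
| Variable 1 at level 1 | 3 | 2 | 2 | 2 | 3/2 |
| Variable 1 at level 2 | 1 | 2 | 2 | 2 | 1/2 |
| Margin | 4 | 4 | 4 | 4 | 1 |

## 3. ANY NUMBER OF VARIABLES

### 3·1. *Notation*

Variable $r$ has levels $l_r=1,\ldots,L_r$, where $L_r\geq 2$, and $p=p(l_1,\ldots,l_t)>0$ is the table of joint probabilities. Write $p_r$ for the marginal table of variables $r,\ldots,t$, so that $p_1=p$, and put $p_{t+1}=1$. Then

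$$q_r=p_r/p_{r+1}$$

is the conditional probability of variable $r$ given variables $r+1,\ldots,t$. All of these are regarded as functions of $(l_1,\ldots,l_t)$. A function is *free of* $l_s$ if it does not depend on $l_s$. By the definition of conditional independence,

$$\mathrm{ZPD}(r,s)\iff q_r \text{ is free of } l_s. \tag{3·1}$$

A recursive system with only $k<t$ responses has $i\leq k$ for every $(i,j)\in I$. The number $k$ has no other effect on the restrictions, so by allowing arbitrary lists we cover every $k$.

### 3·2. *Cross-product ratios*

Let $f$ be a positive function of the levels and let $i<j$. Write $f(a,b)$ for its value at $l_i=a$, $l_j=b$, with the other levels held fixed, and put

$$\theta_{ij}(f)=\frac{f(a,b)\,f(a',b')}{f(a,b')\,f(a',b)}.$$

Equations between such ratios are to hold for all $a,a',b,b'$ and all values of the other levels. Two properties are immediate:

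(a) $\theta_{ij}(fg)=\theta_{ij}(f)\,\theta_{ij}(g)$;

(b) $\theta_{ij}(f)=1$ if $f$ is free of $l_i$ or of $l_j$.

With a dot denoting summation, $\mathrm{ZPA}(i,j)$ and $\mathrm{ZPD}(i,j)$ state that $f(a,b)f(\cdot,\cdot)=f(a,\cdot)f(\cdot,b)$, for $f=p$ and $f=p_i$ respectively. This equation implies $\theta_{ij}(f)=1$ by (a) and (b). Conversely, it follows on summing $f(a,b)f(a',b')=f(a,b')f(a',b)$ over $a'$ and $b'$. Thus we have the familiar criteria

$$\mathrm{ZPA}(i,j)\iff\theta_{ij}(p)=1,\qquad \mathrm{ZPD}(i,j)\iff\theta_{ij}(p_i)=1. \tag{3·2}$$

Finally $p=q_1\cdots q_{i-1}\,p_i$, so that, by (a),

$$\theta_{ij}(p)=\theta_{ij}(p_i)\prod_{h<i}\theta_{ij}(q_h). \tag{3·3}$$

## 4. THE MODELS COMMON TO BOTH CLASSES

Reducibility supplies one earlier restriction for each factor of the product in (3·3). This leads to the theorem of Wermuth & Lauritzen, which is proved in the Appendix.

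PROPOSITION 1. *For positive tables in which each variable has at least two levels, the recursive and graphical models with list $I$ are equal if and only if $I$ is reducible.*

Positivity is also assumed in the original paper, and it cannot be omitted. Three copies of one nonconstant variable satisfy both zero partial associations of the reducible list $\{(1,2),(2,3)\}$, but not $\mathrm{ZPD}(2,3)$.

The ingredients of the proof are not new. Wermuth & Lauritzen (1983, Appendix) observed that the restrictions in a reducible list make $q_1$ free of one of the two levels concerned. Our (3·3) is a cross-product form of their log linear equation (3·1). They state that equation without proof and point to it as a reason for the theorem, but do not invoke it in their Appendix. The resulting equality of partial and marginal ratios is classical collapsibility (Bishop, Fienberg & Holland, 1975, Ch. 2; Whittemore, 1978). The triangular form of (3·3) parallels Gaussian elimination without fill-in (Rose, 1970; Wermuth, 1980). Spantini, Bigoni & Marzouk (2018) give related elimination results for continuous densities.

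The simplification lies in applying (3·3) at the first failure of *either* list of restrictions. The original proof, which is the shortest earlier self-contained proof known to us, starts from the three-variable cases. It then passes to a reducible list for a marginal table, and argues once from that margin to the joint table and once in the opposite direction. Here a single choice of a least index replaces all of these steps. The table and the list stay fixed, and there is no need to know which of the two restrictions has failed. In contrast to the derivations from Markov equivalence, no graphs, separation criteria or factorization theorems are used.

For necessity we use the same configuration of three variables as Wermuth & Lauritzen, but write the table down explicitly for any numbers of levels. That table also rules out agreement with a model defined by other restrictions; for related results see Asmussen & Edwards (1983).

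PROPOSITION 2. *For positive tables in which each variable has at least two levels, a recursive model whose list is not reducible equals no graphical model and no hierarchical log linear model.*

Hence the models belonging to both classes are exactly those with reducible lists. Their identification with decomposable models rests, as in the original paper, on a separate result: a graphical model is decomposable if and only if some numbering of the variables makes its list reducible (Wermuth, 1980). That result is not used in proving either proposition.

## 5. AN EXAMPLE

In their study of early retirement, Wermuth & Lauritzen (1983, §7) arrive at the reducible list $\{(1,2),(2,3),(2,4)\}$ for four variables. The two restrictions on $(1,2)$ are the same statement. If it fails, the table belongs to neither model. If it holds, $q_1$ is free of $l_2$, and (3·3) gives

$$\theta_{23}(p)=\theta_{23}(p_2),\qquad \theta_{24}(p)=\theta_{24}(p_2).$$

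Any departure from the remaining restrictions then has the same cross-product ratios in the joint table as in the margin of variables 2, 3 and 4.

Their first hypothesis, on the other hand, has the list $\{(2,3)\}$, which is not reducible. Nothing forces $\theta_{23}(q_1)$ to be one, and by Proposition 2 no hierarchical log linear model for the four-dimensional table expresses this hypothesis.

## APPENDIX

### *Proof of Proposition* 1

*Sufficiency.* Let $I$ be reducible and let $p$ be a positive table. We show that $p$ lies in both models or in neither.

If it does not lie in both, choose $(i,j)\in I$, with $i$ as small as possible, such that at least one of $\mathrm{ZPA}(i,j)$ and $\mathrm{ZPD}(i,j)$ fails. For each $h<i$, one of $(h,i)$ and $(h,j)$ is in $I$, and ZPD holds for that pair by the choice of $i$. Thus $q_h$ is free of $l_i$ or of $l_j$ by (3·1), and so $\theta_{ij}(q_h)=1$. Now (3·3) reads

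$$\theta_{ij}(p)=\theta_{ij}(p_i).$$

By (3·2), both restrictions on $(i,j)$ fail, and $p$ lies in neither model.

*Necessity.* If $I$ is not reducible, there are $h<i<j$ with $(i,j)\in I$, $(h,i)\notin I$ and $(h,j)\notin I$. Take a positive, nonuniform distribution $\alpha$ on the levels of variable $h$, and let $p$ be the table proportional to

$$g(l_h,l_i,l_j)=\begin{cases}\alpha(l_h) & \text{if } l_i=l_j=1,\\ 1/L_h & \text{otherwise.}\end{cases} \tag{A·1}$$

The margin $p_r$ is proportional to $g$ for $r\leq h$. It is constant for $r>h$, because $g$ sums to one over $l_h$. Hence $q_h=g$ and every other $q_r$ is constant. By (3·1), ZPD holds for all pairs other than $(h,i)$ and $(h,j)$, so $p$ lies in the recursive model.

At $a=b=1$, $a'=b'=2$, however, $\theta_{ij}(p)$ takes the value $L_h\,\alpha(l_h)$, which differs from one for some $l_h$. By (3·2), $p$ is not in the graphical model. ∎

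### *Proof of Proposition* 2

Keep $h,i,j$ and $p$ as in (A·1). Let $p^*$ be the table proportional to 2 when $l_i=l_j=1$ and to 1 otherwise. Its margin $p^*_i$ has a cross-product ratio of 2 for the pair $(i,j)$. Thus the recursive model contains $p$ but not $p^*$. It suffices to show that every graphical or hierarchical model containing $p$ also contains $p^*$.

A graphical model containing $p$ cannot have $(i,j)$ in its list. For any other pair $(r,s)$, the table $p^*$ is free of $l_r$ or of $l_s$, and so satisfies $\mathrm{ZPA}(r,s)$. Hence the model contains $p^*$.

A hierarchical log linear model consists of the tables that are products of positive factors, one for each set in a generating class, each factor depending only on the levels of the variables in its set. If the model contains $p$, one of these sets includes both $i$ and $j$, since otherwise (a) and (b) would give $\theta_{ij}(p)=1$. As $p^*$ depends only on $l_i$ and $l_j$, the model contains $p^*$. ∎

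## REFERENCES

ASMUSSEN, S. & EDWARDS, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–78.

BISHOP, Y. M. M., FIENBERG, S. E. & HOLLAND, P. W. (1975). *Discrete Multivariate Analysis: Theory and Practice.* Cambridge, Mass.: MIT Press.

DARROCH, J. N., LAURITZEN, S. L. & SPEED, T. P. (1980). Markov fields and log-linear interaction models for contingency tables. *Ann. Statist.* **8**, 522–39.

DAWID, A. P. (1979). Conditional independence in statistical theory (with discussion). *J. R. Statist. Soc.* B **41**, 1–31.

FRYDENBERG, M. (1990). The chain graph Markov property. *Scand. J. Statist.* **17**, 333–53.

KIIVERI, H., SPEED, T. P. & CARLIN, J. B. (1984). Recursive causal models. *J. Aust. Math. Soc.* A **36**, 30–52.

LAURITZEN, S. L. (1996). *Graphical Models.* Oxford: Clarendon Press.

LAURITZEN, S. L., DAWID, A. P., LARSEN, B. N. & LEIMER, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

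LAURITZEN, S. & ZWIERNIK, P. (2026). Bayesian networks of density operators. arXiv:2607.27876.

PEARL, J. & PAZ, A. (1987). Graphoids: a graph based logic for reasoning about relevancy relations. In *Advances in Artificial Intelligence II*, pp. 357–63. Amsterdam: North-Holland.

ROSE, D. J. (1970). Triangulated graphs and the elimination process. *J. Math. Anal. Appl.* **32**, 597–609.

SADEGHI, K. (2011). Markov equivalences for subclasses of loopless mixed graphs. arXiv:1110.4539.

SPANTINI, A., BIGONI, D. & MARZOUK, Y. (2018). Inference via low-dimensional couplings. *J. Mach. Learn. Res.* **19**. arXiv:1703.06131.

VERMA, T. & PEARL, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence.*

WERMUTH, N. (1980). Linear recursive equations, covariance selection, and path analysis. *J. Am. Statist. Assoc.* **75**, 963–72.

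WERMUTH, N. & LAURITZEN, S. L. (1983). Graphical and recursive models for contingency tables. *Biometrika* **70**, 537–52.

WHITTEMORE, A. S. (1978). Collapsibility of multidimensional contingency tables. *J. R. Statist. Soc.* B **40**, 328–40.
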